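\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The critical period for long-range focusing by symmetric periodic slabs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slabs of periodic dielectric composite can act as flat lenses. By optimizing the composite numerically, Dobson and Simeonova reached spot sizes of $0.284\lambda$. Their designs may lose focus when the source moves sideways, and they observed that one remedy, a very small period, weakens the focusing.

We determine how small the period can be for mirror-symmetric, two-dimensional slabs in $E$-parallel polarization, when the real part of the dielectric coefficient is at most $\rho_1$. Suppose the period is less than $\lambda/(2\sqrt{\rho_1})$. Then, as the source and the focal plane recede from the slab, the strongest field that any passive slab can produce at the focus is asymptotic to the field obtained with no slab at all. Suppose the period is greater. Then every even, square-integrable image whose spectrum lies in an explicit band, and which requires no amplification of propagating waves, can be approximated by a sufficiently thick, weakly absorbing dielectric slab. This holds at any prescribed distances and for all lateral positions of the source at once. For $\rho_1=12$ and period $\lambda/\sqrt{12}$ it gives a spot of width $0.256\lambda$ that follows the source.
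\end{abstract}

\section{Introduction}

A slab of refractive index $-1$ refocuses a point source \cite{Veselago}, and Pendry observed that it also restores the evanescent waves that carry sub-wavelength detail \cite{Pendry}. Such a lens has no optical axis. Luo \textit{et al.} obtained similar effects with photonic crystals of positive permittivity, and argued that the resolution is then limited by the surface period \cite{Luo1,Luo2}. Lu and Sridhar identified the dispersion relation that a lens without an axis requires \cite{Lu}. More recently, photonic crystal slabs have been designed to realize particular shift-invariant transfer functions \cite{Guo,Liu}.

Dobson and Simeonova \cite{DS} optimized over all periodic composites with bounded dielectric coefficient $\rho$. They proved that a minimizer exists when there is some absorption, and computed mirror-symmetric designs with $1\le\Re\rho\le12$. The best of these has spot size $0.284\lambda$. They left open the design of a translation-invariant focus. They also reported that structures of very small period, which are nearly invariant, tend to focus less well. Thus \cite{Luo2} favors a small period and \cite{DS} a larger one.

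Several general limits are known. Tsukerman bounded from below the cell size of an unbounded periodic medium that carries a backward Bloch wave \cite{Tsukerman}; this is the closest precedent for our negative results. Shim \textit{et al.} bounded the concentration of propagating waves in free space \cite{Shim}. Cang and Wang bounded near-field transmission in terms of material loss, using a rotated energy identity \cite{Cang}. To our knowledge, neither a bound on the focus that is uniform in thickness and loss, nor a matching construction, has been given for periodic slabs.

We give both, in the two-dimensional, $E$-parallel model of \cite{DS} with $\Re\rho\le\rho_1$. They meet at the period
\[ \lambda/(2\sqrt{\rho_1}), \]
which is half the wavelength in the densest material. Let $h$ and $h_1$ be the distances of the source and the focal plane from the slab. Below the critical period, every mirror-symmetric passive slab gives a field at the focus of modulus at most
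\[ (1+o(1))\,\bigl|H_0^{(1)}(\omega(h+h_1))\bigr| \qquad (h,h_1\to\infty). \]
This is the field across an empty gap of width $h+h_1$. The bound is uniform in thickness and absorption, and metals are allowed (Theorem \ref{below}). For dielectric slabs without symmetry, with bounded absorption, we prove a weaker statement: no long-range limit of images has more than one twentieth of its energy in one period (Theorem \ref{nosym}).

Above the critical period there is a band of transverse frequencies on which the image can be prescribed in modulus and phase. The image must be even and square-integrable, and propagating waves must not be amplified. Evanescent waves in the band can be amplified by any factor. The slab is a weakly absorbing dielectric, and one slab serves all lateral source positions (Theorem \ref{above}). Its thickness is not estimated.

The construction uses adiabatic passage in a chirped grating. This device is known in photonic crystals \cite{Staliunas} and in the control of quantum ensembles \cite{Leghtas}. The new point is the choice of chirp, which cancels the phase accumulated over the whole length of the grating. We also use phase averaging over widely separated bumps, as in Pearson's work \cite{Pearson}, and an estimate in the style of Mourre \cite{Mourre}.

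Section 2 sets up the model. Section 3 treats periods below the critical value, and Section 4 treats periods above it. Examples are given in Section 5.

\section{Model problem}

The electric field $(0,0,u)$ satisfies
\[ \triangle u+Vu=0,\qquad V=\omega^2\rho . \]
The period is normalized to $2\pi$, and the vacuum wavelength is $\lambda=2\pi/\omega$. Fix $\rho_1>1$ and put
\[ k=\omega\sqrt{\rho_1}. \]
The critical period corresponds to $k=1/2$.

\subsection{Periodic structure}

A \emph{slab} consists of a thickness $b>0$ and a coefficient $\rho\in L^\infty(\R^2)$ that is $2\pi$-periodic in $x$ and equals $1$ outside $-b<y<0$. Inside we require
\[ \Re\rho\le\rho_1,\qquad \operatorname{ess\,inf}\Im\rho>0 . \]
The slab is \emph{symmetric} if $\rho(-x,y)=\rho(x,y)$.

A point source at $(x_0,h)$ emits the field $H_0^{(1)}(\omega|(x-x_0,y-h)|)$. Its \emph{image} is $u^*(x)=u(x,-b-h_1)$. We write $L=h+h_1$, and normalize Fourier transforms by $f(x)=\int\hat f(\xi)e^{i\xi x}d\xi$.

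Let $\beta(\xi)=\sqrt{\omega^2-\xi^2}$, with nonnegative real and imaginary parts for real $\xi$. For $|\alpha|\le1/2$ put $\xi_n=n+\alpha$ and $\beta_n=\beta(\xi_n)$. Let $\Omega=(-\pi,\pi)\times(-b,0)$, with top face $\Gamma_0$ and bottom face $\Gamma_b$. As in \cite{DS}, $u=\int_{-1/2}^{1/2}u_\alpha\,d\alpha$, where $u_\alpha=\sum_n u_n(y)e^{i\xi_nx}$ solves
\begin{equation}\label{bvp}
\begin{aligned}
\triangle u_\alpha+Vu_\alpha&=0 &&\text{in }\Omega,\\
(\partial_y-T_\alpha)u_\alpha&=F &&\text{on }\Gamma_0,\\
(\partial_y+T_\alpha)u_\alpha&=0 &&\text{on }\Gamma_b .
\end{aligned}
\end{equation}
Here $T_\alpha e^{i\xi_nx}=i\beta_ne^{i\xi_nx}$, and the point source corresponds to
\[ F=-\frac{2i}{\pi}\sum_m e^{i\beta_mh+i\xi_m(x-x_0)} . \]
Let $G_{nm}(\alpha)$ be the value of $u_n(-b)$ when $F=e^{i\xi_mx}$. Then
\begin{equation}\label{image}
\widehat{u^*}(n+\alpha)=-\frac{2i}{\pi}\sum_m G_{nm}(\alpha)\,e^{i\beta_nh_1+i\beta_mh-i\xi_mx_0}.
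\end{equation}

\subsection{Existence and uniqueness of solutions}

After the factor $e^{i\alpha x}$ is removed, the weak form of (\ref{bvp}) is an equation on the periodic space $H^1(\Omega)$. Its operator is Fredholm of index zero and depends continuously on $\alpha$ and on $V\in L^\infty$. For real $\alpha$ and any slab, absorption makes it injective, hence invertible.

If $\omega<1/2$, each $\beta_n$ continues holomorphically to the half-strip
\[ \mathcal S=\{0<\Re\alpha<1/2,\ \Im\alpha<0\}, \]
where $\Im\beta_n>0$. The operator is then holomorphic in $\mathcal S$ and continuous up to the boundary, and so is its inverse wherever it exists. For $\alpha\in\mathcal S$ we extend $u_\alpha$ beyond each face by multiplying the boundary coefficient $u_n$ by $e^{i\beta_nd}$, where $d$ is the distance from the face. The extension lies in $H^1((-\pi,\pi)\times\R)$ and satisfies
\begin{equation}\label{whole}
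-\triangle u_\alpha-Vu_\alpha=F\,\delta(y).
\end{equation}

The construction in Section 4 needs a bound that does not depend on the interior of the structure.

\begin{lemma}\label{coat}
Let $b>2$, $V\in L^\infty(\Omega)$ and $\Im V\ge0$. Suppose $V=k_0^2+i\eta$, with $k_0,\eta>0$, in the two layers of thickness one adjacent to the faces. Then (\ref{bvp}) is uniquely solvable for real $\alpha$, and
\[ \|u_\alpha\|_{L^2(\Gamma_0\cup\Gamma_b)}\le C\|F\|_{L^2(\Gamma_0)}, \]
where $C$ depends only on $k_0$ and $\eta$.
\end{lemma}
\begin{proof}
Test with $u_\alpha$ and take imaginary parts. This bounds $\eta\int|u_\alpha|^2$ over the two layers by $\|F\|\,\|u_\alpha\|_{L^2(\Gamma_0)}$. If $F=0$, then $u_\alpha$ vanishes in the layers, and everywhere by unique continuation.

Next test with $\chi(y)^2u_\alpha$, where $\chi$ equals $1$ on the faces and vanishes outside the layers. Since $\Re(-i\beta_n)\ge0$, the real part gives
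\[ \|\chi u_\alpha\|_{H^1}^2\le C\|F\|\,\|u_\alpha\|_{L^2(\Gamma_0)}. \]
The trace theorem completes the proof.
\end{proof}

\section{Periods below the critical value}

\subsection{Symmetric structures}

The function $\tan\pi\alpha$ maps $\mathcal S$ conformally onto the open fourth quadrant. For $0<\phi<\pi/2$ let $\mathcal C_\phi\subset\mathcal S$ be the curve
\[ \tan\pi\alpha=re^{-i\phi/2},\qquad 0<r<\infty . \]
It has finite length and joins $0$ to $1/2$. If $\omega<1/2$, then on this curve $\Im\beta_0\ge c|\alpha|^2$, and $\Im\beta_n\ge c|n|$ for $n\ne0$.

\begin{lemma}\label{contour}
Let $k<1/2$. For every symmetric slab and every $\alpha\in\mathcal C_\phi$, problem (\ref{bvp}) is uniquely solvable, and
\[ |G_{nm}(\alpha)|\le C,\qquad 2|\beta_0G_{00}(\alpha)|\le1+C|\alpha| . \]
The constant depends only on $\omega$, $k$ and $\phi$.
\end{lemma}
\begin{proof}
\emph{Step 1: folding the cell.} Put $\tau=\tan^2\pi\alpha=r^2e^{-i\phi}$, and write
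\[ u_\alpha=p\cos\pi\alpha+iq\sin\pi\alpha,\qquad F=f\cos\pi\alpha+ig\sin\pi\alpha, \]
with $p,f$ even and $q,g$ odd in $x$. Quasi-periodicity says that $p(\pi,y)=q(\pi,y)$. On $\Pi=(0,\pi)\times\R$ define
\begin{gather*}
Q(v,w)=\int_\Pi\nabla v\cdot\nabla\bar w-Vv\bar w,\qquad D(v)=\int_\Pi\Im V\,|v|^2,\\
\|v\|_V^2=\int_\Pi|\nabla v|^2+(1+|V|)|v|^2 .
\end{gather*}
Let $v,\tilde v\in H^1(\Pi)$ satisfy $\tilde v(0,y)=0$ and $v(\pi,y)=\tilde v(\pi,y)$. Extend $v$ evenly and $\tilde v$ oddly. The function $\bar v\cos\pi\alpha-i\bar{\tilde v}\sin\pi\alpha$ is then $(-\alpha)$-quasi-periodic, and we multiply (\ref{whole}) by it. The cross terms vanish because $V$ is even, leaving
\begin{equation}\label{fold}
Q(p,v)+\tau Q(q,\tilde v)=\int_0^\pi(f\bar v+\tau g\bar{\tilde v})\big|_{y=0}\,dx .
\end{equation}

A function on $[0,\pi]$ that vanishes somewhere satisfies $\|v\|_2\le2\|v'\|_2$. In general, therefore, $\|v\|_2\le2\|v'\|_2+\sqrt\pi\min|v|$. Since $\Re V\le k^2<1/4$ and $|V|\le k^2+(k^2-\Re V)+\Im V$, it follows that
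\begin{equation}\label{coer}
\|v\|_V^2\le C\Bigl(\Re Q(v,v)+D(v)+\int_\R\min_x|v(x,y)|^2\,dy\Bigr).
\end{equation}
The last term is zero for $v=q$ and for $v=p-q$.

Take $(v,\tilde v)=(p,q)$ in (\ref{fold}). The imaginary part is
\begin{equation}\label{energy}
\begin{aligned}
\mathcal E&:=D(p)+r^2\sin\phi\,\Re Q(q,q)+r^2\cos\phi\,D(q)\\
&=-\Im\int_0^\pi(f\bar p+\tau g\bar q)\big|_{y=0}\,dx,
\end{aligned}
\end{equation}
and $\mathcal E\ge D(p)+cr^2\|q\|_V^2$ by (\ref{coer}). Taking $(v,\tilde v)=(p-q,0)$ instead gives
\begin{equation}\label{pq}
\|p\|_V\le C(\|q\|_V+\|f\|_2).
\end{equation}
If $F=0$, these two relations force $q=p=0$. This proves unique solvability.

Now let $F=e^{i\xi_mx}$. Since $|\cos\pi\alpha|\asymp(1+r)^{-1}$, we have $|f|+r|g|\le C(1+r)$. For $r\ge r_0>0$, (\ref{energy}) and (\ref{pq}) give $\|q\|_V\le C$ and $\|p\|_V\le Cr$, with $C$ depending also on $r_0$. Hence $\|u_\alpha\|_{H^1}\le C$, and both estimates of the lemma hold in this range. It remains to treat small $r$, where $|\alpha|\asymp r$ and $\Im\beta_0\asymp r^2$.

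\emph{Step 2: a bound on the faces.} Put
\[ N=\|u_\alpha\|_{L^1(\Gamma_0\cup\Gamma_b)},\qquad A=|u_0(0)|+|u_0(-b)| . \]
By (\ref{energy}), $\mathcal E\le CN$. At distance $d\ge1$ from a face, $q(\pi,y)=e^{-i\pi\alpha}u_\alpha(\pi,y)$ differs from $u_0e^{i\beta_0d}$ by at most $CNe^{-cd}$, where $u_0$ is evaluated on that face. Squaring and integrating in $d$ gives $A^2/r^2\le C(\|q\|_V^2+N^2)$. Thus
\begin{equation}\label{A}
A^2\le C(N+r^2N^2).
\end{equation}

Let $\mu(y)$ be the mean of $p(\cdot,y)$. On the faces, $\mu=u_0+O(rN)$. For $n\neq0$ the mean of $e^{i\xi_nx}$ over $(-\pi,\pi)$ is $O(r/|n|)$. At distance $d>0$ from the slab we therefore have
\[ |\mu|\le C(A+rNd^{-1/4}). \]

Let $w=\Re(\varsigma p)$, where $\varsigma=1$ or $\varsigma=i$. This function is continuous by elliptic regularity. Let $y_*$ be the supremum of those $y\in[-b,0]$ for which $w(\cdot,y)$ has no zero in $[0,\pi]$, with $y_*=-\infty$ if there are none. If $y_*$ is finite, then $w(\cdot,y_*)$ does not change sign. After replacing $\varsigma$ by $-\varsigma$ if necessary, $w(\cdot,y_*)\le0$. For a small fixed $\nu>0$ put
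\[ v=e^{-\nu|y|}\max(w,0)\,\mathbf 1_{\{y>y_*\}}\in H^1(\Pi). \]
Inside the slab, $v$ has a zero on every horizontal segment. Outside, $\min_xv\le e^{-\nu|y|}|\mu(y)|$. So the last term in (\ref{coer}) is at most $C(A^2+r^2N^2)$.

Use the pair $(e^{-\nu|y|}v,\ \frac x\pi e^{-\nu|y|}v)$ in (\ref{fold}), multiply by $\varsigma$, and take real parts. The first term is at least $\Re Q(v,v)-\nu^2\|v\|_2^2-D(p)$. The other terms are bounded by $C(1+r^2\|q\|_V)\|v\|_V$. Also $D(v)\le D(p)$. For $\nu$ small, (\ref{coer}) and (\ref{A}) now give
\[ \|v\|_V^2\le C(1+N+r^2N^2). \]
On the top face,
\[ \int_0^\pi|w|\,dx\le2\int_0^\pi v\,dx+\pi|\mu(0)| . \]
The same argument, turned upside down, applies to the bottom face. Adding these bounds for both values of $\varsigma$, and using $r^2\|q\|_V^2\le CN$, we obtain $N^2\le C(1+N+r^2N^2)$. Hence $N\le C$ for $r\le r_0$, if $r_0$ is small enough. Since $|G_{nm}|\le CN$, the first estimate follows.

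\emph{Step 3: the sharp constant.} Take $F=-2i\beta_0e^{i\alpha x}$, and put $a_+=u_0(0)$ and $a_-=u_0(-b)=-2i\beta_0G_{00}$. Now $N\le C$, $f=-2i\omega+O(r^2)$ and $g=O(1)$. Thus (\ref{energy}) reads
\[ \mathcal E=2\pi\omega\Re a_++O(r). \]
Every horizontal segment contributes a nonnegative amount to $\Re Q(q,q)$, because $q(0,y)=0$. We keep only the segments at distance $d>1/r$ from the slab. There
\[ q=a_\pm e^{i\beta_0d}\,\frac{\sin\alpha x}{\sin\pi\alpha}+O(r^{-1}e^{-cd}), \]
and this relation may be differentiated. The main term contributes $|a_\pm|^2e^{-2d\Im\beta_0}(1/\pi+O(r^2))$ on each segment. Moreover
\[ 2\Im\beta_0=\frac{r^2\sin\phi}{\pi^2\omega}+O(r^4). \]
Integration in $d$ gives $\mathcal E\ge\pi\omega(|a_+|^2+|a_-|^2)-Cr$. Therefore
\[ |a_-|^2\le2\Re a_+-|a_+|^2+Cr\le1+Cr, \]
which is the second estimate.
\end{proof}

\begin{theorem}\label{below}
Let $k<1/2$ and $\varepsilon,X>0$. There is a number $h_*$, depending only on $\omega,\rho_1,\varepsilon,X$, such that for $h,h_1\ge h_*$ every symmetric slab satisfies
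\[ |u^*(x)|\le(1+\varepsilon)\,\bigl|H_0^{(1)}(\omega(h+h_1))\bigr|\qquad\text{whenever }|x-x_0|\le X . \]
\end{theorem}
\begin{proof}
Symmetry gives $G_{-n,-m}(-\alpha)=G_{nm}(\alpha)$. By (\ref{image}),
\[ u^*(x)=-\frac{4i}{\pi}\int_0^{1/2}\sum_{n,m}G_{nm}\,e^{i\beta_nh_1+i\beta_mh}\cos\bigl(nx-mx_0+\alpha(x-x_0)\bigr)\,d\alpha . \]
The region between $[0,1/2]$ and $\mathcal C_\phi$ is swept out by the curves $\mathcal C_{\phi'}$ with $\phi'<\phi$. By Lemma \ref{contour}, the integrand is holomorphic in this region and continuous on its closure. We move the path of integration to $\mathcal C_\phi$.

The terms with $(n,m)\ne(0,0)$ contribute at most $C(e^{-ch}h_1^{-1/2}+e^{-ch_1}h^{-1/2})$. This is $o(L^{-1/2})$ as $h,h_1\to\infty$, since $L\le2hh_1$. The remaining term is at most
\[ \frac{2}{\pi\omega}\int_{\mathcal C_\phi}(1+C|\alpha|)\,e^{-L\Im\beta_0}\,|d\alpha|=(1+o(1))\Bigl(\frac{2}{\pi\omega L\sin\phi}\Bigr)^{1/2}. \]
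Here we used Laplace's method, with $\Im\beta_0\sim|\alpha|^2\sin\phi/(2\omega)$ near $\alpha=0$. None of the constants depends on the slab. Since $|H_0^{(1)}(\omega L)|\sim(2/\pi\omega L)^{1/2}$, it suffices to take $\phi$ close to $\pi/2$.
\end{proof}

\subsection{Structures without symmetry}

Without symmetry the cell cannot be folded. For dielectrics, a different argument still controls all Bloch parameters outside a narrow window.

\begin{theorem}\label{nosym}
Let $k\le1/2$ and $x_0=0$. Consider a sequence of slabs, not necessarily symmetric, with $\Re\rho\ge0$ and with $\Im\rho$ bounded by a common constant. Let $h,h_1\to\infty$ along the sequence, and suppose the images converge weakly in $L^2(\R)$ to $U$. Then $\hat U=0$ almost everywhere on $\{\operatorname{dist}(\xi,\Z)>1/40\}$. In particular, no interval of length $2\pi$ carries more than $\frac1{20}$ of $\int|U|^2$.
\end{theorem}
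\begin{proof}
Let $a$ range over a compact interval $J\subset(1/40,1/2)$. We claim that there are $K,c>0$, with $K$ bounded and $c$ uniform on $J$, such that
\begin{equation}\label{symbol}
\xi+Kz(z-\tfrac14)\ge c\qquad\text{for }\xi\in a+\Z,\ z\ge\xi^2 .
\end{equation}
For $\xi\ge1+a$ this is clear. For $\xi\le a-1$ we have $z(z-\frac14)\ge m_-|\xi|$, where $m_-=(1-a)((1-a)^2-\frac14)$. For $\xi=a$ we have $z(z-\frac14)\ge-m_+a$, where $m_+=1/(64a)$ if $a^2\le1/8$, and $m_+=a(\frac14-a^2)$ otherwise.

So $K=2/(m_++m_-)$ works, provided $m_+<m_-$. For $a^2>1/8$ this inequality reduces to $a(\frac12+a)<(1-a)(\frac32-a)$, which is true. For $a^2\le1/8$ it says that
\[ a(1-a)(\tfrac12-a)(\tfrac32-a)>\tfrac1{64}. \]
The left side is log-concave and exceeds $0.017$ at both $a=1/40$ and $a=8^{-1/2}$. This proves (\ref{symbol}).

Let $\alpha=a-i\eta$ with $\eta>0$ small. On the cylinder $(\R/2\pi\Z)\times\R$ put $\Xi=a-i\partial_x$ and $P=\Xi^2-\partial_y^2$. Suppose $v\in H^2$ solves
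\[ (P-2i\eta\Xi-\eta^2-V)v=f, \]
and let $D=\int\Im V|v|^2$. Testing with $v$ gives
\[ 2\eta\langle\Xi v,v\rangle+D\le\|f\|\,\|v\|,\qquad\|v\|_{H^1}\le C(\|v\|+\|f\|). \]
We also have $(P-\frac18)v=(\Re V-\frac18)v+R$, where $|\Re V-\frac18|\le\frac18$ and $\|R\|^2\le C(\|f\|^2+D+\eta^2\|v\|^2)$. Hence
\[ \|(P-\tfrac18)v\|^2-\tfrac1{64}\|v\|^2\le\tfrac14\|R\|\,\|v\|+\|R\|^2 . \]
The left side is the quadratic form of $P(P-\frac14)$. By (\ref{symbol}) and Plancherel's theorem, $c\|v\|^2\le2\langle\Xi v,v\rangle+C\|R\|^2$. Multiplying by $\eta$, we obtain
\[ c\eta\|v\|^2\le\|f\|\,\|v\|-D+C\eta(\|f\|^2+D+\eta^2\|v\|^2). \]
Thus $\|v\|_{H^1}\le C\|f\|/\eta$ for $\eta\le\eta_0$, where $C$ and $\eta_0$ are the same for all the slabs.

The function $e^{-i\alpha x}u_\alpha$ solves this equation with right side $e^{-i\alpha x}F\delta(y)$. Subtracting $(P+1)^{-1}$ of that right side reduces it to the case just treated. So (\ref{bvp}) is uniquely solvable, and $|G_{nm}(a-i\eta)|\le C/\eta$.

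By (\ref{image}), the functions $\widehat{u^*}(n+\alpha)$ are holomorphic for $a\in J$, $0<\eta<\eta_0$. They are bounded there by $C/\eta$, and they tend to zero pointwise along the sequence. Let $\chi$ be smooth and supported in the interior of $J$. Extend it by $\chi(a)-i\eta\chi'(a)$, cut off smoothly before $\eta=\eta_0$. The $\bar\partial$-derivative of this extension is $O(\eta)$. Stokes' formula and dominated convergence give $\int\chi(a)\widehat{u^*}(n+a)\,da\to0$. Reflecting the slabs gives the same conclusion for negative $a$.

Finally, $U=\int_{-1/40}^{1/40}\sum_n\hat U(\xi_n)e^{i\xi_nx}\,d\alpha$. The last assertion follows from the Cauchy--Schwarz inequality in $\alpha$ and Parseval's identity.
\end{proof}

\section{Design above the critical period}

We first describe two components, assuming $\omega<1$ and $k>1/2$. Fix $k_0$ and a compact interval $I$ with
\begin{equation}\label{k0}
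\max(\omega,\tfrac12)<k_0<\min(k,1),\qquad I\subset(1-k_0,\tfrac12).
\end{equation}
Both components are small perturbations of the background $V=k_0^2$. We use the depth $t=-y$ and regard $u_n$ as a function of $t$. Put $\gamma(\xi)=\sqrt{k_0^2-\xi^2}$ and $\gamma_n=\gamma(\xi_n)$.

The order $n$ is \emph{open} if $|\xi_n|<k_0$, and \emph{closed} if $|\xi_n|>k_0$. For $0<\alpha<1/2$, order $0$ is open, order $-1$ is open exactly when $\alpha>1-k_0$, and all other orders are closed. For an open order put
\[ Y_n=(\gamma_n^{1/2}u_n,\ \gamma_n^{-1/2}u_n')^T . \]
A real layer that is independent of $x$ acts on $Y_n$ by a transfer matrix in $SL_2(\R)$. A background layer of thickness $d$ acts by $R(\gamma_nd)$, where
\[ R(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}. \]
Throughout, $E_0$ is a compact subset of $(0,1/2)\setminus\{1-k_0\}$ that contains $I$.

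\subsection{A phase shifter}

For $\alpha\in I$, orders $0$ and $-1$ drift sideways in opposite directions. We convert order $0$ into order $-1$ and back again, at depths chosen so that the two drifts cancel. In a layer with $V=k_0^2+2a(t)\cos x$, the Helmholtz equation becomes
\begin{equation}\label{modes}
u_n''+\gamma_n^2u_n=-a(t)(u_{n-1}+u_{n+1}).
\end{equation}

\begin{lemma}\label{shifter}
Let $\theta\in C^1(I)$ be real. There are real continuous functions $a=a_\ell$ on $[-\ell,\ell]$, with $\|a_\ell\|_\infty\to0$ as $\ell\to\infty$, for which the following statements hold. They are uniform over $\alpha\in E_0$ and over all solutions of (\ref{modes}) with $\sup_{n,t}|u_n(t)|\le1$.

{\rm(i)} The sum of $|Y_n(t)|^2$ over the open orders varies by $o(1)$ on $[-\ell,\ell]$.

{\rm(ii)} If $\alpha\in I$, then $Y_0(\ell)=R(\theta(\alpha))Y_0(-\ell)+o(1)$.
\end{lemma}
\begin{proof}
\emph{Step 1: the grating.} For $1-k_0<\alpha<1/2$ put $\delta(\alpha)=\gamma_0-\gamma_{-1}$. Then $\partial_\alpha\delta<0$, and
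\[ 0<\delta<\sqrt{2k_0-1}<\gamma_0+\gamma_{-1}. \]
Define $s_*(\alpha)$ by
\begin{equation}\label{balance}
(1-s_*)\,\partial_\alpha\gamma_0+s_*\,\partial_\alpha\gamma_{-1}=0,
\quad\text{that is,}\quad
\frac{s_*}{1-s_*}=\frac{\alpha\gamma_{-1}}{(1-\alpha)\gamma_0}.
\end{equation}
Thus $0<s_*<1/2$ and $\partial_\alpha s_*>0$. We can therefore choose a smooth even function $K$ on $[-1,1]$ such that $K'<0$ on $(0,1]$, $K''(0)<0$, and
\[ 0<K<\sqrt{2k_0-1},\qquad K(s_*(\alpha))=\delta(\alpha)\quad\text{for }\alpha\in I . \]
Let $\chi\in C_c^\infty(-1,1)$ be nonnegative and equal to $1$ on $[-3/4,3/4]$. With $s=t/\ell$, set
\[ \kappa=\ell^{-1/2}\log\ell,\qquad\varphi(t)=\ell\int_0^sK+\psi(s),\qquad a_\ell(t)=2\kappa\chi(s)\cos\varphi(t). \]
The odd $C^1$ function $\psi$ will be chosen in Step 4. Until then we assume only that $\psi'=O(\log^3\ell)$.

\emph{Step 2: reduction to the open orders.} We may assume that the $u_n$ are real. For an index $\mu=(n,\pm)$ put
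\[ w_\mu=\tfrac12(\gamma_n^{1/2}u_n\mp i\gamma_n^{-1/2}u_n'),\qquad d_\mu=\pm\gamma_n . \]
If $n$ is open, multiplying $w_{(n,+)}$ by $e^{i\theta}$ amounts to applying $R(\theta)$ to $Y_n$. Equation (\ref{modes}) becomes
\[ w_\mu'=id_\mu w_\mu+i\kappa\chi\sum_{\nu}\sum_{\sigma=\pm1}B_{\mu\nu}e^{i\sigma\varphi}w_\nu . \]
Here $B_{(n,\pm),(m,\cdot)}=\pm\frac12\gamma_n^{-1/2}\gamma_m^{-1/2}$ if $|n-m|=1$, and the other entries are zero. Only finitely many orders occur below. For these, $w_\nu=O(1)$, since $u_n$ and $u_n''$ are bounded. If $\nu$ belongs to a closed order, then $w_\nu'=id_\nu w_\nu+O(\kappa)$ with $|\Im d_\nu|\ge c$. Hence
\begin{equation}\label{closed}
|w_\nu(t)|\le C(\kappa+e^{-c(\ell-|t|)}).
\end{equation}

Let $\mu=(n,+)$ with $n$ open, and put $\Omega_{\mu\nu\sigma}=\sigma K(s)+d_\nu-d_\mu$. When order $-1$ is open, call the two triples
\[ (\mu,\nu,\sigma)=((0,+),(-1,+),1),\qquad((-1,+),(0,+),-1) \]
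\emph{resonant}. For every other triple with $B_{\mu\nu}\ne0$, we have $|\Omega_{\mu\nu\sigma}|\ge c$. Indeed, either $d_\nu$ is not real, or $|\Omega_{\mu\nu\sigma}|=K+\delta$, or $|\Omega_{\mu\nu\sigma}|\ge\gamma_0+\gamma_{-1}-K$. Writing $\sum'$ for the sum over these nonresonant triples, define
\begin{equation}\label{normal}
z_n=w_\mu-\kappa\chi\sum\nolimits'\frac{B_{\mu\nu}}{\Omega_{\mu\nu\sigma}}\,e^{i\sigma\varphi}w_\nu=w_\mu+O(\kappa).
\end{equation}

Differentiate (\ref{normal}). The nonresonant terms of order $\kappa$ cancel. In the resonant term, use (\ref{normal}) to replace $w$ by $z$. Apart from an error $O(\kappa\ell^{-1}\log^3\ell)$, this leaves finitely many terms of the form
\begin{equation}\label{second}
\kappa^2\,b_0(s,\alpha)\,e^{ij\varphi}w_{\nu},\qquad j\in\{0,\pm2\},
\end{equation}
with smooth coefficients $b_0$. In each of them, $\nu$ belongs to the order $n$ or to one of the closed orders $n\pm2$. The terms with $j=0$ and $\nu=\mu$ add up to $i\kappa^2m_nz_n+O(\kappa^3)$, where
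\[ m_n(s,\alpha)=-\chi^2\sum\nolimits'\frac{B_{\mu\nu}B_{\nu\mu}}{\Omega_{\mu\nu\sigma}} . \]
This function does not depend on $\psi$. It is real, because the two indices of a closed order $m$ together contribute the real number $\chi^2/[2\gamma_n((\sigma K-\gamma_n)^2-\gamma_m^2)]$. Dropping the other terms (\ref{second}) and the errors, we arrive at
\begin{equation}\label{reduced}
\begin{aligned}
z_0'&=i(\gamma_0+\kappa^2m_0)z_0+i\kappa\chi B_*e^{i\varphi}z_{-1},\\
z_{-1}'&=i(\gamma_{-1}+\kappa^2m_{-1})z_{-1}+i\kappa\chi B_*e^{-i\varphi}z_0,
\end{aligned}
\end{equation}
with $B_*=\frac12(\gamma_0\gamma_{-1})^{-1/2}$. If order $-1$ is closed, only the first equation is present, without its last term. In both cases the flow is unitary.

We check that the dropped terms change the solution by $o(1)$. By Duhamel's formula, it suffices to pair each of them with a unit solution $\Psi$ of (\ref{reduced}) and to integrate over a subinterval of $[-\ell,\ell]$. The errors, and by (\ref{closed}) the terms from closed orders, contribute $O(\kappa\log^3\ell+\kappa^3\ell)=o(1)$.

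For the remaining terms, $w_\nu e^{-id_\nu t}$ and $\Psi_ne^{-id_\mu t}$ have derivatives $O(\kappa)$. The integrand therefore has the form $\kappa^2A(t)\exp(i\int^t\Theta)$, with
\[ A=O(1),\qquad A'=O(\kappa),\qquad\Theta=jK+d_\nu-d_\mu . \]
If $j=0$, then $\Theta=-2\gamma_n\neq0$. Otherwise $\Theta$ is monotone on each side of $t=0$, and $|\Theta|<\ell^{-1/4}$ only on at most two intervals, of total length $O(\ell^{7/8})$. Elsewhere we integrate by parts. The total is
\[ O\bigl(\kappa^2\ell^{7/8}+\kappa^2\ell^{1/4}(1+\kappa\ell)\bigr)=o(1). \]
This proves (i), and reduces (ii) to the study of (\ref{reduced}).

\emph{Step 3: adiabatic passage.} Let $\alpha\in I$ and $\zeta=(z_0,e^{i\varphi}z_{-1})^T$. From now on the variable is $s$. We have $\partial_s\zeta=i(\ell H+Z)\zeta$, where
\[ H=\begin{pmatrix}\gamma_0&\kappa\chi B_*\\\kappa\chi B_*&\gamma_{-1}+K\end{pmatrix},\qquad Z=\operatorname{diag}(\ell\kappa^2m_0,\ \ell\kappa^2m_{-1}+\psi')=O(\log^3\ell). \]
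The detuning $d=K(s)-\delta(\alpha)$ is positive exactly for $|s|<s_*$, and has simple zeros at $\pm s_*$. The gap between the eigenvalues of $H$ is
\[ g=(d^2+4\kappa^2\chi^2B_*^2)^{1/2}\asymp\kappa+\bigl||s|-s_*\bigr| . \]
The upper eigenvalue $E_+$ has eigenvector $(\cos\vartheta,\sin\vartheta)$, where $\cos2\vartheta=-d/g$ and $\sin2\vartheta=2\kappa\chi B_*/g$. Near $s=\pm1$ we have $\vartheta=0$. Also $|\vartheta'|\le C\kappa/g^2$ and $|\vartheta''|\le C\kappa/g^3$.

In the eigenbasis of $H$, the off-diagonal entries of the system are $\pm\vartheta'$ and those of $iZ$. The latter have integral $O(\log^3\ell)\int\sin2\vartheta\,ds=O(\kappa\log^4\ell)$. After the diagonal phases are removed, the former contribute integrals
\[ \int\vartheta'\,e^{\pm i\ell\int g}A\,ds,\qquad A=O(1),\quad A'=O(|\vartheta'|+\log^3\ell). \]
One integration by parts bounds these by
\[ \frac C\ell\int_{-1}^1\Bigl(\frac{\kappa}{g^4}+\frac{\kappa^2}{g^5}+\frac{\kappa\log^3\ell}{g^3}\Bigr)ds\le\frac{C}{\ell\kappa^2}+\frac{C\log^3\ell}{\ell\kappa}=o(1). \]
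Consequently $z_0(\ell)=e^{i\Phi}z_0(-\ell)+o(1)$, where
\[ \Phi=\int_{-1}^1\bigl(\ell E_++Z_{11}\cos^2\vartheta+Z_{22}\sin^2\vartheta\bigr)\,ds . \]
The function $\sin^2\vartheta-\mathbf 1_{\{|s|<s_*\}}=\frac12(d/g-\operatorname{sgn}d)$ is $O(\kappa^2/g^2)$, so its $L^1$ norm is $O(\kappa)$. It follows that
\begin{gather*}
\Phi=\Lambda(\alpha)+2\psi(s_*(\alpha))+o(1),\\
\Lambda(\alpha)=\ell\int_{-1}^1E_+\,ds+\ell\kappa^2\Bigl(\int_{|s|>s_*}m_0\,ds+\int_{|s|<s_*}m_{-1}\,ds\Bigr).
\end{gather*}
The function $\Lambda$ does not depend on $\psi$.

\emph{Step 4: the choice of $\psi$.} First-order perturbation theory gives
\[ \partial_\alpha E_+=\partial_\alpha\gamma_0\cos^2\vartheta+\partial_\alpha\gamma_{-1}\sin^2\vartheta+\kappa\chi\,\partial_\alpha B_*\sin2\vartheta . \]
The last term has integral $O(\kappa^2\log\ell)$. Near $\pm s_*$ we have $\chi=1$, so $d/g-\operatorname{sgn}d$ is an odd function of $d$ there. Use $d$ as the variable on a fixed symmetric interval around each zero. The constant part of the Jacobian then contributes nothing, and we get
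\[ \int_{-1}^1\sin^2\vartheta\,ds=2s_*+O(\kappa^2\log\ell). \]
By (\ref{balance}),
\[ \partial_\alpha\Lambda=2\ell\bigl[(1-s_*)\partial_\alpha\gamma_0+s_*\partial_\alpha\gamma_{-1}\bigr]+O(\ell\kappa^2\log\ell)=O(\log^3\ell). \]
Choose an integer $J$ such that $\theta-\Lambda+2\pi J=O(\log^3\ell)$ on $I$, and define $\psi$ on $s_*(I)$ by
\[ 2\psi(s_*(\alpha))=\theta(\alpha)-\Lambda(\alpha)+2\pi J . \]
It extends to an odd $C^1$ function with $\psi'=O(\log^3\ell)$. Then $e^{i\Phi}=e^{i\theta}+o(1)$, which proves (ii).
\end{proof}

\subsection{An angular filter}

The second component removes the frequencies outside $I$.

\begin{lemma}\label{filter}
For each $\varepsilon>0$ there is a layer $V=k_0^2+v(t)$, with $v$ real and $|v|\le\varepsilon$, whose transfer matrix $W(\xi)$ has the following property. For $\xi\in(0,k_0)$ outside a set of measure $\varepsilon$,
\[ \|W(\xi)\|\le1+\varepsilon\quad\text{if }\xi\in I,\qquad\|W(\xi)\|\ge1/\varepsilon\quad\text{if }\xi\notin I . \]
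\end{lemma}
\begin{proof}
Let $Z$ be a compact subset of $(0,k_0)\setminus I$ whose complement in that set has measure less than $\varepsilon/2$. Choose a real even Schwartz function $v_0$ such that $\int v_0(t)e^{2i\gamma(\xi)t}dt$ equals $0$ on $I$ and $1$ on $Z$. Let $P(\xi)$ be the transfer matrix for $v=\kappa v_0$ on $|t|\le1/\kappa$, where $\kappa$ is now a small parameter. The Born series gives, uniformly on $I\cup Z$,
\[ \sigma:=\log\|P\|=\frac{\kappa}{2\gamma}\Bigl|\int v_0e^{2i\gamma t}dt\Bigr|+O(\kappa^2). \]

Let $M_j(P)$ be the mean of $|Pe|^j$ over the unit vectors $e\in\R^2$. It equals the mean over $\vartheta$ of $(\cosh2\sigma+\sinh2\sigma\cos\vartheta)^{j/2}$. Hence
\begin{align*}
M_2(P)&=\cosh2\sigma=1+O(\kappa^4)&&\text{on }I,\\
M_{-1}(P)&=1-\sigma^2/4+O(\sigma^3)\le1-c\kappa^2&&\text{on }Z .
\end{align*}
For any two invertible matrices, the mean over $\vartheta$ of $M_j(P_2R(\vartheta)P_1)$ is $M_j(P_2)M_j(P_1)$.

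Stack $J=\lfloor\kappa^{-3}\rfloor$ copies of the layer, separated by background gaps. A gap of thickness $d$ inserts the factor $R(\gamma(\xi)d)$. By the Riemann--Lebesgue lemma, as $d\to\infty$ an integral in $\xi$ converges to the integral of the average over this rotation. Choosing the gaps large one after another, we can make
\[ \int_IM_2(W)\,d\xi-\int_IM_2(P)^J\,d\xi\qquad\text{and}\qquad\int_ZM_{-1}(W)\,d\xi-\int_ZM_{-1}(P)^J\,d\xi \]
as small as we please. As $\kappa\to0$, the two subtracted integrals tend to $|I|$ and to $0$. Now $M_2(W)=\frac12(\|W\|^2+\|W\|^{-2})\ge1$ and $M_{-1}(W)\ge\|W\|^{-1}$. The lemma follows from Chebyshev's inequality.
\end{proof}

\subsection{Assembly of the lens}

We return to general $\omega$. An integer $j$ with $\omega<j<2k$ exists exactly when $k>1/2$; for instance, $j=\lceil k\rceil$ will do.

\begin{theorem}\label{above}
Let $j$ be an integer with $\omega<j<2k$, and let
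\[ \mathcal B=\{\xi:\ j-k<|\xi|<j/2\}. \]
Let $U\in L^2(\R)$ be even. Suppose that $\hat U$ vanishes outside $\mathcal B$, and that
\begin{equation}\label{passive}
\pi\beta(\xi)|\hat U(\xi)|\le1\qquad\text{for }|\xi|<\omega .
\end{equation}
Then for all $h,h_1,\varepsilon>0$ there is a symmetric slab, with $1\le\Re\rho\le\rho_1$ and $\Im\rho\le\varepsilon$, such that for every source position $x_0\in\R$,
\[ \|u^*-U(\cdot-x_0)\|_{L^2(\R)}+\|u^*-U(\cdot-x_0)\|_{L^\infty(\R)}\le\varepsilon . \]
\end{theorem}
\begin{proof}
We build a structure of period $2\pi/j$, so after rescaling we may assume $j=1$. It suffices to make the error in the spectrum small in $L^1\cap L^2$. By density, we may assume that $\hat U$ vanishes outside $\pm I$, with $k_0$ and $I$ as in (\ref{k0}). We may also assume that on $I$ it is continuous, has no zeros, and satisfies $\pi(\Re\beta)|\hat U|<1$. By symmetry we need only consider $0<\alpha<1/2$.

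\emph{Step 1: the required transfer matrix.} Both faces will carry a coating $V=k_0^2+i\eta$ of thickness one. Consider an open order with frequency $\xi$. In the bottom coating, take the solution with $u_n(b)=1$ and $u_n'(b)=i\beta$, and let $e=(e_1,e_2)^T$ be its value of $Y_n(b-1)$. The \emph{flux} of $e$ is
\[ \mathcal F=\Im(\bar e_1e_2)=\Re\beta+\eta\int_{b-1}^b|u_n|^2\,dt>0 . \]
The vector $\tilde e=(e_1,-e_2)^T$ plays the same role at the top, and has flux $-\mathcal F$. For the actual field, the boundary conditions and the constancy of the Wronskian give
\begin{equation}\label{ports}
Y_n(b-1)=u_n(b)\,e,\qquad\det(\tilde e,Y_n(1))=\frac{2i}{\pi}e^{i\beta h-i\xi x_0}.
\end{equation}

Fix $\eta<\varepsilon\omega^2/2$ so small that $A=e^{i\beta L}/(\pi\mathcal F\hat U)$ has modulus greater than $1$ on $I$. This is possible because $\mathcal F=\Re\beta+O(\eta)$, and $|e^{i\beta L}|=1$ wherever $\Re\beta\neq0$. The vector
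\[ e^\sharp=A\,\bar{\tilde e}+\sqrt{|A|^2-1}\;\tilde e \]
has flux $\mathcal F$, and $\det(\tilde e,e^\sharp)=2i\mathcal FA$. The flux of a vector is the determinant of its real and imaginary parts. Hence there is a unique $M(\xi)\in SL_2(\R)$ with $Me^\sharp=e$, and it is continuous on $I$. If $Y_0(b-1)=MY_0(1)$, then (\ref{ports}) gives $Y_0(1)=u_0(b)e^\sharp$, and therefore
\begin{equation}\label{goal}
u_0(b)e^{i\beta h_1}=\hat U(\xi)e^{-i\xi x_0}.
\end{equation}
The left side of (\ref{goal}) is $\widehat{u^*}(\xi)$.

\emph{Step 2: factorization.} Fix $k_1$ with $\max(\omega,1/2)<k_1<k_0$. Let $S(\xi)$ be the transfer matrix of a layer $V=k_1^2$ of thickness one. On $I$ the number $\tilde\gamma=\sqrt{k_1^2-\xi^2}$ lies in $(0,1)$ and differs from $\gamma$. The off-diagonal entries of $S$ are $(\gamma/\tilde\gamma)\sin\tilde\gamma$ and $-(\tilde\gamma/\gamma)\sin\tilde\gamma$. So $S$ is not a rotation, and $\min_I\|S\|>1$. Fix $N$ such that $\|S\|^{2N}\ge\|M\|$ on $I$.

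Let $\Sigma=\operatorname{diag}(\|S\|,\|S\|^{-1})$. Up to rotations on both sides, $S$ equals $\Sigma$. As $\theta$ runs from $0$ to $\pi/2$, the norm of $\Sigma^NR(\theta)\Sigma^N$ takes every value between $\|S\|^{2N}$ and $1$. The singular value decomposition therefore gives measurable angles $\theta_0,\dots,\theta_{2N}$ on $I$ with
\begin{equation}\label{factor}
M=R(\theta_{2N})\,S\,R(\theta_{2N-1})\cdots S\,R(\theta_0).
\end{equation}

\emph{Step 3: the structure.} Given $\varepsilon_1>0$, choose $E_0$ so that its complement in $(0,1/2)$ has measure less than $\varepsilon_1$. Next take the filter of Lemma \ref{filter} for a small parameter $\varepsilon_2$. Where $\|W\|\le1+\varepsilon_2$, we have $W=R(\theta_W)+O(\varepsilon_2)$ for a measurable angle $\theta_W$. Subtract $\theta_W$ from $\theta_{2N}$. Then replace all the angles by smooth functions that agree with them to within $\varepsilon_2$ outside a set of measure $\varepsilon_2$. Let $E$ consist of those $\alpha\in E_0$ for which no open $|\xi_n|$ lies in one of the exceptional sets. Then $|E_0\setminus E|\le3\varepsilon_2$.

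From top to bottom, the structure consists of
\begin{itemize}
\item a coating;
\item the \emph{core}, made of the phase shifters of Lemma \ref{shifter} for $\theta_0,\dots,\theta_{2N}$, separated by layers $V=k_1^2$ of thickness one;
\item the filter;
\item a second coating.
\end{itemize}
It is symmetric, and $1\le\Re\rho\le\rho_1$ when $\varepsilon_2$ is small and $\ell$ is large. By Lemma \ref{coat},
\begin{equation}\label{apriori}
|u_n(0)|+|u_n(b)|\le C_0\qquad\text{for all }n,\ \alpha,\ x_0,
\end{equation}
where $C_0$ does not depend on $\varepsilon_1$, $\varepsilon_2$ or $\ell$.

\emph{Step 4: the transmitted field.} Let $\alpha\in E$. In this step $C$ may depend on $E_0$, but not on $\varepsilon_2$ or $\ell$, and $o(1)$ refers to $\ell\to\infty$. Let $\mathcal N$ be the supremum of $|u_n(t)|$ over all $n$ and all $t$ in the core. It is finite because $u_\alpha\in H^1$.

Let $n$ be closed. If $\varepsilon_2$ is small, the $x$-average of $\Re V$ is at most $\xi_n^2-c$ at every depth. So $f=|u_n|^2$ satisfies
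\[ f''\ge cf-o(1)\mathcal N^2,\qquad f(0)\le C_0^2,\qquad f'(b)=-2(\Im\beta_n)f(b)\le0 . \]
The maximum principle gives, uniformly in $n$,
\begin{equation}\label{maxp}
|u_n(t)|^2\le Ce^{-\sqrt c\,t}+o(1)\mathcal N^2 .
\end{equation}
For the open orders, (\ref{apriori}) and the boundary condition give $|Y_n(1)|\le C$. Each layer $V=k_1^2$ multiplies $|Y_n|$ by at most $C$, and Lemma \ref{shifter}(i) applies to each phase shifter. Thus $|Y_n|\le C+o(1)\mathcal N$ throughout the core. Together with (\ref{maxp}), this gives $\mathcal N\le C$ for large $\ell$. There are now three cases.

If $n$ is closed, then $u_n(b)=o(1)$ uniformly in $n$, by (\ref{maxp}).

Suppose $n$ is open and $|\xi_n|\notin I$. The value of $Y_n$ at the top of the filter is $u_n(b)W^{-1}e$, and it is bounded by $C$. The real and imaginary parts of $e$ are bounded and have determinant $\mathcal F\ge c$. Hence $|W^{-1}e|\ge c\|W^{-1}\|=c\|W\|\ge c/\varepsilon_2$, and $|u_n(b)|\le C\varepsilon_2$.

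In the remaining case, $n=0$ and $\alpha\in I$. Lemma \ref{shifter}(ii) and (\ref{factor}) give
\[ Y_0(b-1)=MY_0(1)+O(\varepsilon_2)+o(1). \]
So (\ref{goal}) holds up to an error $O(\varepsilon_2)+o(1)$.

Finally, $\widehat{u^*}(\xi_n)=u_n(b)e^{i\beta_nh_1}$, and $\sum_n|e^{i\beta_nh_1}|$ is bounded uniformly in $\alpha$. We use the three cases on $E$, and (\ref{apriori}) off $E$. The error in the spectrum, measured in $L^1\cap L^2$, is at most
\[ C_1\varepsilon_1^{1/2}+C\varepsilon_2^{1/2}+o(1), \]
uniformly in $x_0$, where $C_1$ does not depend on $E_0$. Choose $\varepsilon_1$, then $\varepsilon_2$, then $\ell$.

For the resulting structure, the solution operator of (\ref{bvp}) exists by Lemma \ref{coat}, and it is bounded on $|\alpha|\le1/2$ by compactness. Adding a sufficiently small constant to $\Im\rho$ in $-b<y<0$ thus changes the image as little as we wish. This yields a slab in the sense of Section 2.
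\end{proof}

The two sides of the critical period can now be stated together.

\begin{corollary}\label{gain}
Let $\mathcal G(h,h_1)$ be the supremum of $|u^*(x_0)|/|H_0^{(1)}(\omega(h+h_1))|$ over all symmetric slabs. Then
\[ \lim_{h,h_1\to\infty}\mathcal G(h,h_1)=\begin{cases}1&\text{if }k<1/2,\\ \infty&\text{if }k>1/2.\end{cases} \]
If $\omega<1/2<k$, then $\mathcal G(h,h_1)=\infty$ for all $h,h_1>0$.
\end{corollary}
\begin{proof}
For the homogeneous slab $\rho=1+i$, the matrix $G_{nm}$ is diagonal, and the energy identity gives $|G_{nn}|\le1/|\beta_n|$. As $b\to0$, its image converges to the free field by dominated convergence. So $\mathcal G\ge1$, and the case $k<1/2$ follows from Theorem \ref{below}.

For $k>1/2$, apply Theorem \ref{above} to a fixed $U$ with $U(0)\ne0$. If also $\omega<1/2$, take $j=1$ and let $\hat U$ be supported in $\mathcal B\cap\{|\xi|>\omega\}$. Then (\ref{passive}) places no limit on the size of $U$.
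\end{proof}

\section{Examples}

First take $\rho_1=12$, as in \cite{DS}, and the period $\lambda/\sqrt{12}$. Then $\omega=1/\sqrt{12}$ and $k=1$. With $j=1$, the band $\mathcal B$ is $0<|\xi|<1/2$. The choice $\hat U=1/(\pi\omega)$ on $\mathcal B$ satisfies (\ref{passive}), and gives
\[ U(x)=\frac{2\sin(x/2)}{\pi\omega x}. \]
The full width of $|U|^2$ at half maximum is $5.566\ldots$, or $0.256\lambda$. The side lobes have less than $5\%$ of the peak intensity. Theorem \ref{above} approximates this image uniformly, at any given distances $h$ and $h_1$, and centered below the source wherever the source is placed.

For comparison, \cite{DS} reports $0.284\lambda$ at $h=h_1=4$, for one source position and with $\Im\rho$ allowed up to $1$. Its three lossless examples give between $0.38\lambda$ and $0.424\lambda$. The comparison is at equal bounds on $\Re\rho$, and not at equal period or thickness.

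Second, let $\hat U=1/(\pi\beta)$ on a symmetric compact subset of $\mathcal B$ that avoids $\pm\omega$, and $\hat U=0$ elsewhere. On that set, $\hat U$ is the spectrum of the source itself. The slab then approximates Pendry's lens on these frequencies, amplifying the evanescent ones by $e^{|\beta|(h+h_1)}$. When $\omega<1/2$, such evanescent frequencies are available as soon as $k>1/2$. They then lie near the edge $|\xi|=1/2$ of the Brillouin zone, where Theorem \ref{nosym} excludes any long-range image for $k\le1/2$.

\section{Conclusions}

For symmetric slabs in $E$-parallel polarization, the loss of focusing power at small periods noticed in \cite{DS} becomes, at long range, a sharp transition at the period $\lambda/(2\sqrt{\rho_1})$. Below it, optimization gains nothing asymptotically over free space. Above it, a translation-invariant focus can be attained to any accuracy on an explicit band.

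The results have limitations on both sides. Theorem \ref{below} bounds the strength of the field, so it does not exclude a sharp but faint image, or a focus close to the slab. It does not cover the endpoint $k=1/2$. Without symmetry we have only the weaker Theorem \ref{nosym}.

Theorem \ref{above} gives no bound on the thickness. When evanescent waves are to be restored, its proof requires absorption that is exponentially small in $h+h_1$. We do not claim that the band $\mathcal B$ is the largest possible. Just above the critical period this band is narrow, so the image is a wave packet spread over many periods. The smallest period that allows a single sub-wavelength spot at long range remains to be determined.

\begin{thebibliography}{99}

\bibitem{Cang} H. Cang and Y. Wang, \emph{A generalized Abbe theorem for optical resolution}, arXiv:2612.13888.

\bibitem{DS} D. C. Dobson and L. B. Simeonova, \emph{Optimization of periodic composite structures for sub-wavelength focusing}, arXiv:0803.1474.

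\bibitem{Guo} C. Guo, H. Wang, and S. Fan, \emph{Squeeze free space with nonlocal flat optics}, arXiv:2003.06918.

\bibitem{Leghtas} Z. Leghtas, A. Sarlette, and P. Rouchon, \emph{Adiabatic passage and ensemble control of quantum systems}, J. Phys. B, 44 (2011), 154017.

\bibitem{Liu} W. Liu et al., \emph{Imaging with an ultra-thin reciprocal lens}, arXiv:2212.04694.

\bibitem{Lu} W. T. Lu and S. Sridhar, \emph{Flat lens without optical axis: Theory of imaging}, arXiv:cond-mat/0501715.

\bibitem{Luo1} C. Luo, S. G. Johnson, J. D. Joannopoulos, and J. B. Pendry, \emph{All-angle negative refraction without negative effective index}, Phys. Rev. B, 65 (2002), 201104.

\bibitem{Luo2} C. Luo, S. G. Johnson, J. D. Joannopoulos, and J. B. Pendry, \emph{Subwavelength imaging in photonic crystals}, Phys. Rev. B, 68 (2003), 045115.

\bibitem{Mourre} E. Mourre, \emph{Absence of singular continuous spectrum for certain self-adjoint operators}, Comm. Math. Phys., 78 (1981), pp. 391--408.

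\bibitem{Pearson} D. B. Pearson, \emph{Singular continuous measures in scattering theory}, Comm. Math. Phys., 60 (1978), pp. 13--36.

\bibitem{Pendry} J. B. Pendry, \emph{Negative refraction makes a perfect lens}, Phys. Rev. Lett., 85 (2000), pp. 3966--3969.

\bibitem{Shim} H. Shim, H. Chung, and O. D. Miller, \emph{Maximal free-space concentration of electromagnetic waves}, arXiv:1905.10500.

\bibitem{Staliunas} K. Staliunas and V. J. S\'anchez-Morcillo, \emph{Spatial filtering of light by chirped photonic crystals}, arXiv:0809.5165.

\bibitem{Tsukerman} I. Tsukerman, \emph{Negative refraction requires strong inhomogeneity}, arXiv:0710.0011.

\bibitem{Veselago} V. G. Veselago, \emph{The electrodynamics of substances with simultaneously negative values of $\epsilon$ and $\mu$}, Sov. Phys. Usp., 10 (1968), pp. 509--514.

\end{thebibliography}

\end{document}
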